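# A short consistency proof for functional SIR and SAVE with series expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lian and Li (2014) stated consistency theorems for functional sliced inverse regression and sliced average variance estimation computed in a fixed or estimated basis. We give a short proof that uses no fractional powers of operators and needs weaker growth conditions on the number of basis functions. For sliced inverse regression the error is a sum of two terms. For sliced average variance estimation the same two terms are used inside a square. The proof isolates a property of the basis that the original argument takes for granted. We show that it is automatic for functional principal components, that it can fail for other bases, and that it is necessary for consistency. The original theorems are thus proved in every case in which their conclusion is true.

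*AMS subject classification:* 62H12

*Keywords:* Functional principal component analysis; Projection methods; Sliced average variance estimation; Sliced inverse regression

## 1. Introduction

Regression on a curve is difficult without structural assumptions, because the predictor has infinitely many coordinates. Sufficient dimension reduction assumes only that finitely many linear functionals of the curve matter. For a real response $Y$ and a predictor $X\in L_2[0,1]$, the model is

$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$

where $g$ is unknown and $\epsilon$ is independent of $X$. The target is the $K$-dimensional space $\mathcal S$ spanned by the $\beta_j$.

Two standard methods are sliced inverse regression (SIR) [8] and sliced average variance estimation (SAVE) [3]. Ferré and Yao [4] carried SIR over to curves by means of functional principal component analysis (PCA). Lian and Li [9] allowed a general basis and introduced functional SAVE. Their main results, Theorems 2 and 3, assert that the estimated directions are consistent in $L_2$.

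The proof in [9] symmetrizes the eigenproblem with the inverse square root of the covariance operator. It then needs closed extensions of products of unbounded operators, an identity for differences of inverse square roots, and a Lipschitz bound for the operator power $3/2$. Two operator errors have to be controlled. The first is split into six terms, and SAVE adds three more.

Among later studies, Chen et al. [2] obtained minimax rates for SIR with the PCA basis under eigenvalue spacing and smoothness conditions. Two other papers are closer to our argument. Affossogbe et al. [1] state operator convergence for a kernel version of functional SAVE, under the growth condition that we use below, but retain the stronger condition of [9] for the directions. Tian et al. [13] study a slicing-free variant of SIR in the eigenbasis, under sub-Gaussian and decay conditions, and apply perturbation theory directly to a nonsymmetric operator. We also work without symmetrizing. Treating the product of an inverse covariance and a moment operator as one bounded operator is familiar from the regression operators of Li and Song [7].

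This note makes three contributions. First, it gives a short common proof of both theorems of [9], based on the fact that the population operators take values in $\mathcal S$. Second, it weakens their growth conditions and gives an error bound. Third, it determines which bases are admissible. Read with no condition on the basis, the theorems of [9] are false, even for $B$-splines. The obstruction is the nonconvergence of least-squares projection, known in inverse problems since Seidman [12]; see also [6].

Sections 2 and 3 contain the consistency results. Section 4 concerns their scope and is not used in proving them. The proofs are in the Appendix, and no result of [9] is assumed.

## 2. SIR and SAVE in operator form

We keep the standing assumptions of [9]. Thus $EX=0$, $E\|X\|^4<\infty$, and $\Gamma=E(X\otimes X)$ is injective with eigenvalues $\lambda_1>\lambda_2>\cdots>0$. Here $(x\otimes y)z=\langle x,z\rangle y$, and $\|\cdot\|$ is the $L_2$ norm or the operator norm. Let $B_X=(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle)$. For both methods, $E(\langle b,X\rangle|B_X)$ is assumed linear in $B_X$ for every $b$. For SAVE, $\mathrm{Var}(X|B_X)$ is also assumed nonrandom. Write

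$$M=\mathrm{Var}(E[X|Y]),\qquad V=\mathrm{Var}(X|Y).$$

The next proposition is the usual principle behind the two methods [3,4,8,9], in the form that we need.

**Proposition 1.** *The operator $\Gamma^{-1}M$ is bounded and has range in $\mathcal S$. Under the assumptions for SAVE, the same holds almost surely for $A=\Gamma^{-1}(\Gamma-V)$, and $E\|A\|^2<\infty$.*

Since $\Gamma^{-1}V=I-A$, the population operators of [9] are

$$T=\Gamma^{-1}M\quad\text{(SIR)},\qquad T=\Gamma^{-1}E[\Gamma-2V+V\Gamma^{-1}V]=E[A^2]\quad\text{(SAVE)}.\tag{2}$$

So functional SAVE is a mean of squares, like its multivariate original [3], although $X$ has not been standardized.

As in [9], the operator $T$ under consideration is assumed to have eigenvalues $\alpha_1>\cdots>\alpha_K>0$. From now on $\beta_1,\ldots,\beta_K$ denote the corresponding unit eigenvectors, which span $\mathcal S$.

## 3. Consistency of the series estimators

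Take an i.i.d. sample of size $n$ and divide it into $H$ slices of equal size according to the order of the responses. Let $\bar X_h$ and $\widehat V_h$ be the sample mean and covariance in slice $h$, and put

$$\widehat\Gamma=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \widehat M=\frac1H\sum_{h=1}^H\bar X_h\otimes\bar X_h.$$

The expected squared Hilbert–Schmidt norm of $\widehat\Gamma-\Gamma$ is at most $E\|X\|^4/n$, so $\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2})$.

The basis spans a space $\widehat S_D$ of dimension $D=D(n)\to\infty$. Its population counterpart is a nonrandom $D$-dimensional space $S_D$. For a fixed basis, $\widehat S_D=S_D$. For functional PCA, the two spaces are spanned by the leading $D$ eigenfunctions of $\widehat\Gamma$ and $\Gamma$. With $\widehat\Pi_D$ and $\Pi_D$ the orthogonal projections onto them, let

$$\Gamma_D=\Pi_D\Gamma\Pi_D,\qquad \widehat\Gamma_D=\widehat\Pi_D\widehat\Gamma\widehat\Pi_D,\qquad s_D=\|\widehat\Gamma_D-\Gamma_D\|,$$

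and let $t_D$ be the smallest positive eigenvalue of $\Gamma_D$. Note that $t_D\le\lambda_1$. Inverses of these finite-rank operators are Moore–Penrose inverses, as in the algorithm of [9, Section 4]. We abbreviate $R=\widehat\Gamma_D^{-1}$.

All our results assume $s_D=o_p(t_D)$, so we may work on the event $s_D\le t_D/2$. Since $\Gamma_D$ has rank $D$, Weyl's inequality shows that $\widehat\Gamma_D$ then has $D$ eigenvalues of size at least $t_D/2$. Hence

$$\|R\|\le 2/t_D,\qquad R=\widehat\Pi_DR\widehat\Pi_D,\qquad R\widehat\Gamma\widehat\Pi_D=R\widehat\Gamma_D=\widehat\Pi_D.\tag{3}$$

The estimators of $T$ in [9] are

$$\widehat T=R\widehat M\quad\text{(SIR)},\qquad \widehat T=\frac1H\sum_{h=1}^HR\big(\widehat\Gamma-2\widehat V_h+\widehat V_hR\widehat V_h\big)\quad\text{(SAVE)}.$$

Each has range in $\widehat S_D$ and is self-adjoint on that space for the inner product $\langle u,\widehat\Gamma v\rangle$, so its eigenvalues are real. Let $\widehat\beta_1,\ldots,\widehat\beta_K\in\widehat S_D$ be unit eigenvectors for the $K$ largest eigenvalues $\widehat\alpha_1\ge\cdots\ge\widehat\alpha_K$, with signs such that $\langle\widehat\beta_j,\beta_j\rangle\ge0$. Normalizing by $\langle\widehat\beta_j,\widehat\Gamma\widehat\beta_j\rangle=\langle\beta_j,\Gamma\beta_j\rangle=1$ instead does not affect consistency.

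The quality of the basis is measured by

$$\rho_n=\sup\{\|R\Gamma\beta-\beta\|:\beta\in\mathcal S,\ \|\beta\|=1\}.$$

The property that we need is

$$\rho_n=o_p(1).\tag{B}$$

As $\mathcal S$ is finite-dimensional, (B) says that $R\Gamma\beta\to\beta$ in probability for each $\beta\in\mathcal S$. Its population version is

$$\Gamma_D^{-1}\Gamma\beta\to\beta\quad\text{for each }\beta\in\mathcal S,\tag{4}$$

which is used without proof in [9].

**Proposition 2.** *Suppose $s_D=o_p(t_D)$.*

(a) *For functional PCA, (B) always holds.*

(b) *For a fixed basis, (B) is equivalent to (4).*

(c) *For any estimated basis, (B) holds if (4) holds and $s_D\|(I-\Pi_D)\Gamma\beta\|=o_p(t_D^2)$ for each $\beta\in\mathcal S$.*

**Theorem 1 (SIR).** *Suppose $\|\widehat M-M\|=O_p(n^{-\gamma})$ for some $0<\gamma\le1/2$, $s_D=o_p(t_D)$, and $n^\gamma t_D\to\infty$. Under (B),*

$$\|\widehat\beta_j-\beta_j\|=O_p(\rho_n+n^{-\gamma}t_D^{-1})=o_p(1),\qquad j=1,\ldots,K.$$

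In the next theorem and in the proofs, an expectation involving $V$ or $A$ is taken over $Y$ with the sample held fixed.

**Theorem 2 (SAVE).** *Suppose that, for some $0<\gamma\le1/2$,*

$$\Big\|\frac1H\sum_h\widehat V_h-EV\Big\|=O_p(n^{-\gamma}),\qquad \Big\|\frac1H\sum_h\widehat V_hR\widehat V_h-E[VRV]\Big\|=O_p(n^{-\gamma}t_D^{-1}),\tag{5}$$

*and that $s_D=o_p(t_D)$ and $n^\gamma t_D^2\to\infty$. Under (B),*

$$\|\widehat\beta_j-\beta_j\|=O_p(\rho_n+n^{-\gamma}t_D^{-2})=o_p(1),\qquad j=1,\ldots,K.$$

**Remark 1.** The assumptions on the sliced moments and on $s_D$ are exactly those of [9, Theorems 2 and 3]. The growth conditions there are $n^\gamma t_D^{3/2}\to\infty$ for SIR and $n^\gamma t_D^{5/2}\to\infty$ for SAVE, together with $\sqrt n\,t_D^2\to\infty$. They imply ours because $t_D\le\lambda_1$. They also imply the last condition in Proposition 2(c) whenever $s_D=O_p(n^{-1/2})$.

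**Remark 2.** Property (B) is not listed among the hypotheses in [9], but it follows from two assertions in the proof given there. The treatment of the term $A_{11n}$ asserts (4). The treatment of $A_{21n}$ replaces $\Gamma_D^{-1}-R$ by $R(\widehat\Gamma-\Gamma)\Gamma_D^{-1}$, which is valid for a fixed basis. Together these give $R\Gamma\beta=\beta+o(1)+O_p(n^{-1/2}t_D^{-1})$. The next section shows that no proof can avoid (B).

## 4. Choice of basis

**Proposition 3.** *Assume the hypotheses of Theorem 1 or Theorem 2, other than (B). If $\|\widehat\beta_j-\beta_j\|=o_p(1)$ for all $j\le K$, then (B) holds.*

Under the hypotheses of [9], consistency is therefore equivalent to (B). For splines, whether it holds depends on the covariance operator. Part (a) below covers the design used in the simulations of [9].

**Proposition 4.** *Let $\widehat S_D=S_D$ be the space of splines of a fixed degree with equally spaced knots.*

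(a) *If $X$ has the covariance of Brownian motion, then (4) holds for every $\mathcal S$.*

(b) *For quadratic splines, there are a Gaussian model with $K=1$ and a sequence $D(n)$ that satisfy all the hypotheses of [9, Theorems 2 and 3], but for which neither SIR nor SAVE is consistent.*

**Remark 3.** In [9], $\Gamma_D^{-1}$ is identified with $\Pi_D\Gamma^{-1}\Pi_D$. This is correct when $S_D$ is invariant under $\Gamma$, but not in general. For invariant spaces, (4) says only that $\Pi_D\beta\to\beta$. If $\widehat S_D\ne S_D$, even invariance, (4) and $s_D=o_p(t_D)$ together do not give consistency, as we show after the proof of Proposition 4. So the last condition in Proposition 2(c) cannot simply be deleted.

## 5. Conclusion and discussion

For both functional SIR and functional SAVE, the estimated inverse covariance has to be accurate only on the $K$-dimensional space $\Gamma\mathcal S$. Elsewhere the bound $\|R\|\le2/t_D$ suffices. Using these two facts on the unsymmetrized operators shortens the proof and saves a factor $t_D^{-1/2}$.

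We do not claim that the resulting error bounds are optimal. For SIR with the PCA basis, sharp rates under stronger assumptions are given in [2]. As in the theorems of [9], the rates for the sliced moments are hypotheses, and we have not tried to improve the conditions under which they hold.

## Appendix. Proofs

The letter $C$ stands for a positive constant that may change from line to line. We first record a standard fact about simple eigenvalues [5, Chapter IV, Section 3], with its proof.

**Lemma 1.** *Let $T$ be a bounded operator of rank $K$ with eigenvalues $\alpha_1>\cdots>\alpha_K>0$ and unit eigenvectors $\beta_j$. Let $T'$ have finite rank and real eigenvalues. If $\|T'-T\|$ is small enough, then the $K$ largest eigenvalues of $T'$ are positive and simple, and their unit eigenvectors, suitably signed, satisfy $\|\beta_j'-\beta_j\|\le C\|T'-T\|$. The threshold and $C$ depend only on $T$.*

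**Proof.** Choose open discs in $\mathbb C$, with disjoint closures, centered at $0,\alpha_1,\ldots,\alpha_K$. Outside them $(z-T)^{-1}$ is uniformly bounded. By the Neumann series, $(z-T')^{-1}$ exists there and differs from it by at most $C\|T'-T\|$.

Integrating around the disc at $\alpha_j$, we find that the Riesz projections satisfy $\|P_j'-P_j\|\le C\|T'-T\|<1$. Each is therefore injective on the range of the other, so $P'_j$ has rank one, as $P_j$ does. Thus this disc contains exactly one eigenvalue of $T'$. It is simple, and its eigenvector $P_j'\beta_j$ is within $C\|T'-T\|$ of $P_j\beta_j=\beta_j$. All other eigenvalues lie in the disc at $0$. Normalizing $P'_j\beta_j$ finishes the proof. □

**Proof of Proposition 1.** Let $b\perp\Gamma\mathcal S$. Then $\langle b,X\rangle$ is uncorrelated with $B_X$, so linearity gives $E(\langle b,X\rangle|B_X)=0$. By (1), $X$ and $Y$ are independent given $B_X$. Hence $E(\langle b,X\rangle|Y)=0$ and $Mb=0$. For SAVE, $E(\langle b,X\rangle X|B_X)=\mathrm{Var}(X|B_X)b$ is nonrandom, so it equals its mean $\Gamma b$. Conditional independence now gives $Vb=\Gamma b$ almost surely.

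By separability, the self-adjoint operators $M$ and, almost surely, $\Gamma-V$ vanish on $(\Gamma\mathcal S)^\perp$. Their ranges thus lie in the finite-dimensional space $\Gamma\mathcal S$, on which $\Gamma^{-1}$ is bounded. Finally, $\|V\|\le E(\|X\|^2|Y)$, which is square integrable. □

**Proof of Proposition 2.** Put $F=\Gamma_D-\widehat\Gamma_D$. The operators

$$(I-\widehat\Pi_D)\Pi_D=(I-\widehat\Pi_D)F\Gamma_D^{-1},\qquad \widehat\Pi_D(I-\Pi_D)=-RF(I-\Pi_D)$$

have norms at most $s_D/t_D$ and $2s_D/t_D$. Fix $\beta\in\mathcal S$ and let $b=\Gamma_D^{-1}\Gamma\beta\in S_D$. Since $\Pi_D\Gamma\beta=\widehat\Gamma_Db+Fb$, (3) gives

$$R\Gamma\beta-b=RFb-(I-\widehat\Pi_D)b+R(I-\Pi_D)\Gamma\beta.$$

The first two terms have total norm at most $3(s_D/t_D)\|b\|=o_p(1)\|b\|$. The last term vanishes for a fixed basis, which proves (b). In general its norm is at most $4s_Dt_D^{-2}\|(I-\Pi_D)\Gamma\beta\|$, which proves (c). For PCA we have $b=\Pi_D\beta\to\beta$ and $\|(I-\Pi_D)\Gamma\|=\lambda_{D+1}\le t_D$, so (c) gives (a). □

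**Proof of Theorem 1.** Since $M=\Gamma T$,

$$\widehat T-T=R(\widehat M-M)+(R\Gamma-I)T.$$

The first term is $O_p(n^{-\gamma}t_D^{-1})$. The second has norm at most $\rho_n\|T\|$, because $T$ has range in $\mathcal S$. Apply Lemma 1. □

**Proof of Theorem 2.** By (3), $U=R\widehat\Gamma$ has range $\widehat S_D$ and is the identity there. So $U^2=U$ and $UR=R$, and for every bounded operator $W$,

$$\{R(\widehat\Gamma-W)\}^2=U-RW(I+U)+RWRW.\tag{6}$$

Define

$$\widetilde T=\frac1H\sum_h\{R(\widehat\Gamma-\widehat V_h)\}^2,\qquad \widehat A=R(\widehat\Gamma-V).$$

By (6), $\widetilde T$ and $\widehat T$ agree on $\widehat S_D$. This space contains both ranges, so the two operators have the same nonzero eigenvalues and corresponding eigenvectors. It is therefore enough to compare $\widetilde T$ with $T=E[A^2]$.

Apply (6) with $W=\widehat V_h$ and with $W=V$, average, and subtract. Both $\|R\|$ and $\|I+U\|$ are $O_p(t_D^{-1})$, so (5) gives

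$$\|\widetilde T-E[\widehat A^2]\|=O_p(n^{-\gamma}t_D^{-2}).\tag{7}$$

Since $\Gamma-V=\Gamma A$, we have the same decomposition as for SIR:

$$\widehat A-A=R(\widehat\Gamma-\Gamma)+(R\Gamma-I)A.$$

Hence $\|\widehat A-A\|\le\delta_n(1+\|A\|)$, where

$$\delta_n=\rho_n+\|R\|\,\|\widehat\Gamma-\Gamma\|=\rho_n+O_p(n^{-1/2}t_D^{-1})=o_p(1).$$

It follows that

$$\|E[\widehat A^2]-E[A^2]\|\le\delta_n(2+\delta_n)E(1+\|A\|)^2=O_p(\delta_n).$$

With (7), this gives $\|\widetilde T-T\|=O_p(\rho_n+n^{-\gamma}t_D^{-2})$. Apply Lemma 1 to $\widetilde T$. □

The consistency proof is now complete. The remaining proofs concern Section 4.

**Proof of Proposition 3.** We first show that

$$\widehat\alpha_j\widehat\beta_j=R\Gamma u_j+o_p(1)\quad\text{for some random }u_j\in\mathcal S.\tag{8}$$

For SIR, take $u_j=T\widehat\beta_j$. For SAVE, (7) was obtained without (B). Also $\widehat A-R\Gamma A=R(\widehat\Gamma-\Gamma)$, so

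$$\|E[\widehat A^2]-E[(R\Gamma A)^2]\|=O_p(n^{-1/2}t_D^{-2})=o_p(1).$$

We may thus take $u_j=E[AR\Gamma A]\widehat\beta_j$.

Take the inner product of (8) with $\widehat\Gamma\widehat\beta_k$. As $R\widehat\Gamma\widehat\beta_k=\widehat\beta_k$, we obtain

$$\widehat\alpha_j\langle\widehat\beta_j,\widehat\Gamma\widehat\beta_k\rangle=\langle\Gamma u_j,\widehat\beta_k\rangle+o_p(1).\tag{9}$$

We use the case $k=j$ to show that $1/\widehat\alpha_j=O_p(1)$. For SIR, the right side tends to $\langle M\beta_j,\beta_j\rangle>0$. For SAVE, $\Gamma A$ is self-adjoint, so $\langle\Gamma u_j,\widehat\beta_j\rangle=E\langle x,Rx\rangle$ with $x=\Gamma A\widehat\beta_j$. The Cauchy–Schwarz inequality for the nonnegative operator $R$ gives, for every $l\le K$,

$$\|\widehat\Gamma\|\,E\langle x,Rx\rangle\ \ge\ E\langle x,R\widehat\Gamma\widehat\beta_l\rangle^2=E\langle x,\widehat\beta_l\rangle^2=E\langle\Gamma A\beta_j,\beta_l\rangle^2+o_p(1).$$

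The last expectation is positive for some $l$. Otherwise $A\beta_j$, which lies in $\mathcal S$, would vanish almost surely, contradicting $T\beta_j\ne0$. So $1/\widehat\alpha_j=O_p(1)$ in both cases.

Put $v_j=u_j/\widehat\alpha_j\in\mathcal S$. By (9), $\langle\Gamma(v_j-\beta_j),\widehat\beta_k\rangle=o_p(1)$ for every $k$. The matrix $(\langle\Gamma\beta_i,\widehat\beta_k\rangle)_{i,k}$ tends to an invertible Gram matrix, so $v_j=\beta_j+o_p(1)$. Now (8) gives $(R\Gamma-I)v_j=o_p(1)$. Since $v_1,\ldots,v_K$ lie in $\mathcal S$ and converge to a basis of it, (B) follows. □

**Proof of Proposition 4.** (a) We combine an inverse inequality with an approximation inequality, as is usual for projection methods [10]. Let $Jf(u)=\int_u^1f$, so that $\langle f,\Gamma f\rangle=\|Jf\|^2$. The operator $Q=\Gamma_D^{-1}\Gamma$ is the orthogonal projection onto $S_D$ for this norm.

For $f\in S_D$, the function $Jf$ is a polynomial of bounded degree on each knot interval, with derivative $-f$. Equivalence of norms on polynomials, rescaled to these intervals, gives $\|f\|\le CD\|Jf\|$.

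Spline approximation gives $\|(I-\Pi_D)g\|\le CD^{-1}\|g'\|$ for absolutely continuous $g$ with $g'\in L_2$ [11, Chapter 6]. Therefore $\|J(I-\Pi_D)\|=\|(I-\Pi_D)J^*\|\le C/D$, and $w=(I-\Pi_D)\beta\to0$ by density. Hence

$$\|Qw\|\le CD\|JQw\|\le CD\|Jw\|\le C\|w\|,$$

and $Q\beta-\beta=Qw-w\to0$.

(b) The construction is in the spirit of [12]. The quadratic spline spaces with $2^k$ equal intervals, $k\ge1$, are nested, have dimensions $D_k=2^k+2$, and have dense union. Choose an orthonormal basis $(e_i)$ of $L_2[0,1]$ whose first $D_k$ elements span the $k$th space.

Let $\Gamma$ be block diagonal in this basis, with the block

$$c_k\begin{pmatrix}1&k\\k&2k^3\end{pmatrix},\qquad c_k>0,$$

on $(e_{D_k},e_{D_k+1})$ and positive $1\times1$ blocks elsewhere. Scale the blocks in order, so that the eigenvalues of each are less than half of all earlier eigenvalues. Then $\Gamma$ has distinct, positive and summable eigenvalues.

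Let $\beta=\sum_kk^{-1}e_{D_k+1}$. For $D=D_k$ we have $t_D=c_k$ and $\Pi_D\Gamma(I-\Pi_D)\beta=c_ke_D=\Gamma_De_D$. Therefore

$$\Gamma_D^{-1}\Gamma\beta=\Pi_D\beta+e_D,$$

which does not converge to $\beta$.

Let $X$ be centered Gaussian with covariance $\Gamma$, and let $Y=\mathrm{sign}\langle\beta,X\rangle$. Then

$$M=\Gamma-V=\frac2\pi\,\frac{\Gamma\beta\otimes\Gamma\beta}{\langle\beta,\Gamma\beta\rangle},$$

so the assumptions of Section 2 hold for both methods with $K=1$.

Use two slices, breaking ties by the index of the observation. Given the responses, the predictors are independent with bounded fourth moments, and each slice differs from a response class by $O_p(\sqrt n)$ observations. The slice means and covariances are thus within $O_p(n^{-1/2})$ of the population class means and covariances. Also $s_D\le\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2})$.

Let $D=D_{k(n)}$, where $k(n)\to\infty$ so slowly that $\sqrt n\,t_D^{5/2}\to\infty$. In view of (3), all the hypotheses of [9, Theorems 2 and 3] hold with $\gamma=1/2$. Since (4) fails, Propositions 2(b) and 3 show that neither estimator is consistent. □

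**Proof of the claim in Remark 3.** In the last example, the smaller eigenvalue of the $k$th $2\times2$ block is $c_k(1+o(1))$. It has a unit eigenvector $f_k$ with $\|f_k-e_{D_k}\|\to0$. Keep the spline space as $\widehat S_D$, but take $S_D=\mathrm{span}(e_1,\ldots,e_{D-1},f_k)$ for $D=D_k$. This space is invariant under $\Gamma$ and satisfies (4). Moreover $t_D=c_k(1+o(1))$ and $s_D\le o(c_k)+\|\widehat\Gamma-\Gamma\|=o_p(t_D)$. The other hypotheses still hold. The estimators have not changed, so they remain inconsistent. □
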